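# When does competition make classifiers specialize? An exact threshold for empirical risk minimization over VC classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors that compete for users are trained on the users they win. We determine the long-run effect of this feedback in the model of Ginart, Zhang, Kwon and Zou (2021), when $k$ predictors minimize empirical 0–1 error over a common VC class and users choose by a softmax with parameter $0<\alpha<\infty$. The data distribution is arbitrary, provided the class contains a best classifier.

Almost surely, one of two things happens. Either every predictor attains the best accuracy in the class and users gain nothing in the limit, or the predictors disagree forever and users do strictly better than under any single classifier in the class. The second outcome has positive probability if and only if an explicit function of $k$ and $\alpha$ exceeds one noise parameter of the problem. This gives the exact number of competitors needed to beat a monopoly in the long run.

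Seed data need not prevent specialization. Under a regularity condition that holds for linear classifiers with Gaussian features and logistic labels, its probability tends to one as the seed size $s$ grows, for every $\alpha$ and every $k\ge2$. The predictors' average excess error then stays at least of order $s^{-2/3}$ in the long run.

## 1 Introduction

This paper asks when machine learning (ML) predictors that compete for users still learn the population they serve. Consider several apps that identify a plant from a photograph. People tend to use an app that works on their own plants, and only that app receives their corrections. Each app therefore trains on a sample that overrepresents the cases it already gets right.

Ginart et al. (2021) introduced a model of this feedback. In their experiments, predictors specialize and lose accuracy on the general population, while users are often best served by an intermediate number of competitors. Their theorems construct particular distributions on which predictors are hurt, and give sufficient conditions for an intermediate optimum. Later work proves convergence for convex losses and constructs further bad instances (Dean et al., 2024; Su and Dean, 2024; Narang et al., 2026). These results do not say whether competition will cause specialization on a given learning problem, or whether users will then gain or lose.

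We answer both questions for empirical risk minimization (ERM) in classification, with no convexity or noise assumption. The two questions turn out to have the same answer: almost surely, the predictors specialize exactly when users end up better off than under an ideal monopolist using the same class.

**Contributions.** All results concern ERM with 0–1 loss over a VC class containing a best classifier, and softmax users with $0<\alpha<\infty$.

1. We show that users' accuracy and the time-averaged division of the market converge almost surely, and that only two outcomes are possible (Theorem 3.1).
2. We give a necessary and sufficient condition for specialization to have positive probability, including the critical case (Theorem 3.2).
3. We show that in regular problems with large seeds, specialization is the typical outcome, and infinitely many users do not improve the order of the predictors' excess error (Theorem 3.3).
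4. We prove a distribution-free guarantee for users at every round, and find the smallest number of competitors that beats a monopoly in the long run (Theorems 3.4 and 3.5).

## 2 Model for competing predictors

Users $z=(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ with finitely many labels. For a classifier $h$ in a class $\mathcal H$, write
$$q_h(z)=\mathbf 1\{h(x)=y\},\qquad A(h)=\mathbf E\,q_h,\qquad \rho(h,h')=\Pr(q_h\ne q_{h'}).$$
We assume throughout that $\{q_h\}$ has VC dimension $1\le d<\infty$. For binary labels this is the VC dimension of $\mathcal H$. We also assume that the best accuracy $A^*$ is attained by some $h^*\in\mathcal H$, and write $q_*=q_{h^*}$. The usual measurability conventions for empirical processes apply.

There are $k$ predictors, each starting with its own $s\ge1$ i.i.d. *seed* samples. In round $t$, predictor $i$ deploys a classifier $h_t^i\in\mathcal H$ with the fewest mistakes on its own data. All predictors use the same ERM rule, whose tie-breaking is arbitrary. We call $\mathbf h_t=(h_t^1,\dots,h_t^k)$ the *profile*.

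**User choice.** Fix the information efficiency $0<\alpha<\infty$. User $z_t$ selects the winner $w_t=i$ with probability
$$p_t^i(z_t)=\frac{\exp(\alpha\,q_{h_t^i}(z_t))}{\sum_j\exp(\alpha\,q_{h_t^j}(z_t))}.$$
Only the winner adds $z_t$ to its data. The average $\bar p_t=\frac1t\sum_{j\le t}p_j$ describes how the market has been divided so far.

**Quantities of interest.** For a profile $\mathbf h$ and a fresh user, we track three numbers.

- The *prediction quality for users*, $Q(\mathbf h)$, is the probability that the selected predictor is correct.
- The *average accuracy* on the general population is $\bar A(\mathbf h)=\frac1k\sum_iA(h^i)$.
- The *disagreement*, $u(\mathbf h)$, is the probability that some predictors are correct and others are wrong.

## 3 Theoretical analysis

All proofs are in Appendix A.

### 3.1 Long-run outcomes of competition

**Theorem 3.1.** *Let $k\ge2$. Almost surely, $Q(\mathbf h_t)$ converges to a limit $Q_\infty\ge A^*$, which is also the limiting fraction of correctly served users. The division $\bar p_t$ converges in $L^1(\mathcal D)$ to a limit $p_\infty$, and predictor $i$ is asymptotically optimal in $\mathcal H$ for the population weighted by $p_\infty^i$. Moreover, exactly one of the following occurs.*

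- ***Consensus.*** *$Q_\infty=A^*$, $p_\infty$ is uniform, $u(\mathbf h_t)\to0$, and $A(h_t^i)\to A^*$ for every $i$.*
- ***Specialization.*** *$Q_\infty>A^*$, $p_\infty$ is not uniform, and $\liminf_t u(\mathbf h_t)\ge Q_\infty-A^*$.*

*If $\sup\{A(h):\rho(h,h^*)\ge r\}<A^*$ for every $r>0$, then specialization also implies $\limsup_t\bar A(\mathbf h_t)<A^*$.*

The proof starts from the fact that a softmax user behaves like a fully informed user who considers only a random subset of the predictors. It follows that the current profile would have served the users of any past window ending now at least as well as they were actually served. Up to sampling error, the quality for users is therefore a ratchet that only moves up.

The delicate point is to exclude a market that specializes while its users exactly break even. With probability bounded below, the first $n$ users happen to be less selective than usual, by a large multiple of $n^{-1/2}$. A diverse profile that breaks even on those users has a real advantage on the population, and the ratchet preserves it.

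### 3.2 Cost of competition for predictors

Compare a classifier with $h^*$ through the users it loses and the users it gains:
$$a(h)=\Pr(q_h=0,\ q_*=1),\qquad b(h)=\Pr(q_h=1,\ q_*=0).$$
Define the *noise odds* of the learning problem and the *selection strength* of the market by
$$\lambda=\inf_{h:\,b(h)>0}\frac{a(h)}{b(h)}\in[1,\infty],\qquad \Gamma_k(\alpha)=\frac{e^\alpha\,(1+(k-1)e^\alpha)}{e^\alpha+k-1}.$$
The strength increases in $k$, from $\Gamma_1=1$ and $\Gamma_2=e^\alpha$ toward $e^{2\alpha}$.

**Theorem 3.2.** *Let $k\ge2$, with any seed size.*

*(i) If $\Gamma_k(\alpha)\le\lambda$, consensus occurs almost surely. If the inequality is strict, then almost surely $A^*-A(h_t^i)=O(\log t/t)$ for every $i$.*

*(ii) If $\Gamma_k(\alpha)>\lambda$, specialization has positive probability, even conditionally on the seeds.*

Suppose binary labels are those of $h^*$, flipped independently with probability $0<\epsilon<1/2$. Then $\lambda=(1-\epsilon)/\epsilon$ for every class containing some $h$ with $\rho(h,h^*)>0$. For $k=2$ the threshold is $\alpha>\log\frac{1-\epsilon}{\epsilon}$. Ginart et al. (2021, proof of Theorem 4.2) used this as a sufficient condition on a one-point input space. It is in fact necessary and sufficient for all such VC classes.

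In general, $(\lambda-1)/(\lambda+1)$ is the infimum of $(A^*-A(h))/\rho(h,h^*)$. So $\lambda>1$ is the familiar Bernstein condition for fast learning rates. When it fails, every $\alpha>0$ is above the threshold.

The lower bounds of Ginart et al. for finite $\alpha$ shrink as the seed grows, and they suggest seed data as a possible countermeasure. The next result shows that in smooth problems a large seed makes specialization nearly certain. Call $(\mathcal H,\mathcal D)$ *regular* if it has two properties, both of which concern ordinary i.i.d. learning.

**(R1)** $A^*-A(h)$ lies between two positive constant multiples of $\rho(h,h^*)^2$, for all $h$.

**(R2)** For two independent samples of size $s$, let $\mathcal H_1,\mathcal H_2$ be the sets of classifiers within $s^{0.3}$ mistakes of the respective minimum. For each $\varepsilon>0$ there is $c>0$ such that, for all large $s$, the $\rho$-distance between $\mathcal H_1$ and $\mathcal H_2$ is at least $cs^{-1/3}$ with probability at least $1-\varepsilon$.

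This is the cube-root regime of Kim and Pollard (1990). Lemma A.4 verifies it for homogeneous halfspaces in any dimension $d\ge2$, with standard Gaussian features and logistic labels.

**Theorem 3.3.** *Let $(\mathcal H,\mathcal D)$ be regular, and fix $k\ge2$ and $0<\alpha<\infty$. For every $\varepsilon>0$ there are $c>0$ and $s_0$ such that, for $s\ge s_0$, with probability at least $1-\varepsilon$,*
$$Q_\infty\ge A^*+cs^{-1/3}\qquad\text{and}\qquad\limsup_{t\to\infty}\bar A(\mathbf h_t)\le A^*-cs^{-2/3}.$$

In the halfspace example, ERM on the seed alone already has excess error of order $s^{-2/3}$. An infinite stream of self-selected users thus improves the average excess error by at most a constant factor. The reason is that the seeds create disagreement of order $s^{-1/3}$ at a cost of only $s^{-2/3}$ in accuracy. Users profit from this trade, and the ratchet makes it permanent.

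### 3.3 Prediction quality for users

Let $V=kd\log(2k)$. In this subsection $C$ is an absolute constant.

**Theorem 3.4.** *(i) For every $k\ge1$, $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Q(\mathbf h_{t+1})\ge A^*-C\sqrt{\frac{V+\log(1/\delta)}{ks+t}}.$$
*(ii) For $k\ge2$ and every window of $m$ rounds,*
$$\mathbf E\Big(\frac1m\sum_{t=n+1}^{n+m}Q(\mathbf h_t)-Q_\infty\Big)_+\le C\sqrt{V/m}.$$
*(iii) For $k\ge2$ and every $\varepsilon>0$, with positive probability $Q_\infty\ge\sup_{\mathbf h\in\mathcal H^k}Q(\mathbf h)-\varepsilon$.*

So users keep an agnostic learning guarantee, uniformly in $\alpha$, even when the individual predictors fail to learn.

We now vary the number of predictors. Let $W_k(T)$ be the expected fraction of the first $T$ users who are served correctly. Let $A_0$ be the expected accuracy of a predictor trained on its seed alone, and put
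$$\varphi(v)=\frac{e^\alpha v}{e^\alpha v+1-v}.$$

**Theorem 3.5.** *(i) If $\alpha\le\frac12\log\lambda$, then $W_k(T)\le A^*\le W_1(T)+C\sqrt{d/T}$ for all $k$ and $T$.*

*(ii) If $\alpha>\frac12\log\lambda$, put*
$$k_c=2+\left\lfloor\frac{e^\alpha(\lambda-1)}{e^{2\alpha}-\lambda}\right\rfloor.$$
*Then $\lim_TW_k(T)$ equals $A^*$ for $k<k_c$ and exceeds $A^*$ for $k\ge k_c$.*

*(iii) Suppose, in the setting of (ii), that the seeds are weak: $\varphi(A_0)\le A^*$. Then there is $K<\infty$ such that, for all large $T$, the maximum of $W_k(T)$ over $k$ is attained and every maximizer satisfies $k_c\le k\le KT$.*

For example, take 10% label noise, so that $\lambda=9$. If $\alpha\le\log3\approx1.10$, no number of competitors helps users in the long run. At $\alpha=1.2$, fourteen competitors are no better than one, but fifteen are strictly better. At $\alpha=2$, three suffice. Two suffice only when $\alpha>\log9\approx2.20$.

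## 4 Discussion

**Related works.** The model and both questions come from Ginart et al. (2021). Kwon et al. (2022) extended the model to purchased data. Theorem 4.4 of Ginart et al. derives an intermediate optimum from assumptions on the accuracies and correlations that competition produces. Theorem 3.5 derives it, for large $T$, from the learning problem itself. Its weak-seed condition follows their analysis of $k\to\infty$.

Dean et al. (2024) use total risk as a potential for deterministic dynamics with convex risks, and leave finite-sample retraining open. Su and Dean (2024) prove that streaming gradient descent on smooth convex losses converges to stationary points. Their users are either fully rational or uniformly random, and they identify softmax choice as outside their analysis. Narang et al. (2026) add inherent preferences, construct instances with almost sure overspecialization, and propose probing rivals as a remedy. The results here concern 0–1 loss and characterize specialization for each distribution.

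A separate literature studies providers who maximize market share (Ben-Porat and Tennenholtz, 2019; Jagadeesan et al., 2023; Einav and Rosenfeld, 2025). The closest result is that of Jagadeesan et al., who find a noise threshold for heterogeneous Nash equilibria on a finite input space with a known distribution and noiseless users. The predictors here are not strategic, and the threshold arises from their training data.

Several ingredients are classical. Lemma A.1 rests on the random-utility form of the softmax (McFadden, 1974). Lemma A.2 combines the be-the-leader inequality (Kalai and Vempala, 2005) with a martingale argument in the spirit of MacQueen (1967). The exclusion of break-even markets follows the outline of Pemantle's (1990) nonconvergence proofs: a fluctuation, then an escape, then a zero–one law.

**Extensions, limitations and future works.** The proofs use exact ERM and the fact that users and predictors care about the same 0–1 loss. They do not cover regression, surrogate losses or nearest neighbors. Above the threshold we prove only positive probability in general. Whether specialization is almost sure in regular problems with a fixed seed remains open. So does the growth of the optimal $k$ between the bounds of Theorem 3.5.

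## A Mathematical details

### A.1 Definitions and preliminary lemmas

We use three standard facts about a class of $\{0,1\}$-valued functions $g$ of VC dimension at most $v$, where $v\ge1$ (Boucheron et al., 2005, Sections 3 and 5; Haussler, 1995).

**(F1)** For $n$ independent samples, not necessarily identically distributed, $\sup_g|\sum_j(g(\omega_j)-\mathbf Eg(\omega_j))|$ has expectation at most $C\sqrt{vn}$. With probability at least $1-\delta$ it is at most $C\sqrt{n(v+\log(1/\delta))}$.

**(F2)** For $n\ge2$ i.i.d. samples, with probability at least $1-n^{-2}$, every $g$ satisfies
$$\Big|\sum_j(g(\omega_j)-\mathbf Eg)\Big|\le C\Big(\sqrt{n\,\mathbf E|g|\,v\log n}+v\log n\Big).$$

**(F3)** For $0<\varepsilon\le1$ and any probability measure, the class has an $\varepsilon$-net in $L^1$ of size at most $(2/\varepsilon)^{Cv}$.

We apply (F1) and (F2) to $\{-1,0,1\}$-valued classes through their positive and negative parts.

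**Lemma A.1 (Consideration sets).** *There is a random nonempty set $J\subseteq[k]$, independent of $z$ and with permutation-invariant law, such that the following rule reproduces the softmax for every profile. Choose uniformly among the correct members of $J$, or among all members of $J$ if none is correct. Moreover,*
$$\pi_+:=\Pr(1\in J)=\frac{e^\alpha}{e^\alpha+k-1},\qquad\pi_-:=\Pr(J=\{1\})=\frac1{1+(k-1)e^\alpha}.$$

*Proof.* Let $E_1,\dots,E_k$ be independent standard exponentials, and set $J=\{i:E_i\le e^\alpha\min_jE_j\}$. A set $S$ meets $J$ exactly when $e^{-\alpha}\min_{i\in S}E_i\le\min_{j\notin S}E_j$. This has probability
$$\frac{|S|e^\alpha}{|S|e^\alpha+k-|S|}=\varphi(|S|/k).$$
When $S$ is the set of correct predictors, this is the softmax probability of choosing in $S$. By symmetry, both rules are uniform within $S$ and within its complement. Taking $S=\{1\}$ and $S=[k]\setminus\{1\}$ gives $\pi_+$ and $\pi_-$. ∎

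Note that $\Gamma_k=\pi_+/\pi_-$, and that every choice probability is at least $\pi_-$.

From now on a user is a pair $\omega=(z,J)$. These pairs are i.i.d., and $\mathcal F_t$ denotes the history through round $t$. Define
$$g_{\mathbf h}(\omega)=\max_{i\in J}q_{h^i}(z)-q_*(z),\qquad G(\mathbf h)=\mathbf E\,g_{\mathbf h}=Q(\mathbf h)-A^*.$$
The maximum is the indicator of a union of $k$ sets, each from a class of VC dimension at most $d$. By Sauer's lemma, (F1) and (F2) apply to $\{g_{\mathbf h}\}$ with $v=CV$. Also $\mathbf E|g_{\mathbf h}|\le\sum_i\rho(h^i,h^*)$.

Let $\Delta(\mathbf h)=Q(\mathbf h)-\bar A(\mathbf h)$. This is the mean of $\varphi(v)-v$, where $v$ is the fraction of correct predictors. Hence $\Delta\ge0$, and for $k\ge2$ there is $\kappa=\kappa(k,\alpha)>0$ with
$$\kappa\,u(\mathbf h)\le\Delta(\mathbf h)\le u(\mathbf h).\tag{1}$$

The *lead* of a profile after round $t$ is
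$$L_t(\mathbf h)=\sum_{i=1}^k\ \sum_{z\text{ held by }i}\big(q_{h^i}(z)-q_*(z)\big).$$
Each predictor maximizes its own term, so $L_t^*:=\max_{\mathbf h}L_t(\mathbf h)=L_t(\mathbf h_{t+1})\ge0$. The winner belongs to $J_t$, and is correct whenever some member of $J_t$ is. Therefore
$$L_t(\mathbf h)-L_{t-1}(\mathbf h)\le g_{\mathbf h}(\omega_t)\ \text{ for every }\mathbf h,\quad\text{with equality for }\mathbf h=\mathbf h_t.\tag{2}$$

Given a starting round $n$, write
$$M_t=\frac{L^*_{n+t}-L^*_n}{t},\qquad N_t(\mathbf h)=\sum_{j=1}^t\big(g_{\mathbf h}(\omega_{n+j})-G(\mathbf h)\big),\qquad\xi_t=g_{\mathbf h_{n+t}}(\omega_{n+t})-G(\mathbf h_{n+t}).$$
Here $|M_t|\le1$, and the $\xi_t$ are martingale differences with conditional variance at most one.

**Lemma A.2 (Ratchet).** *Fix $n\ge0$, $m\ge1$ and arbitrary datasets after round $n$. Suppose that users $n+1,\dots,n+m$ are each handed, without looking ahead, to some member of their set $J$, and that later users choose as usual. Then $L_t^*/t$ converges almost surely to some $G_\infty\ge0$, and*
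$$G_\infty\ge M_m+\sum_{t>m}\frac{\xi_t}{t}-\sum_{t\ge m}\frac{N_t(\mathbf h_{n+t+1})}{t(t+1)}.\tag{3}$$
*In particular, $\mathbf E[(M_m-G_\infty)_+\mid\mathcal F_n]\le C\sqrt{V/m}$. If those $m$ users also choose as usual, then $M_m\ge\frac1m\sum_{t\le m}(G(\mathbf h_{n+t})+\xi_t)$, and*
$$\mathbf E\Big[\Big(\frac1m\sum_{t\le m}G(\mathbf h_{n+t})-G_\infty\Big)_+\,\Big|\,\mathcal F_n\Big]\le C\sqrt{V/m}.\tag{4}$$

*Proof.* In any round $j$ with the usual choice, (2) gives
$$L_j^*-L_{j-1}^*\ge L_j(\mathbf h_j)-L_{j-1}(\mathbf h_j)=g_{\mathbf h_j}(\omega_j).$$
This proves the stated lower bound on $M_m$. It also shows that, for $t\ge m$,
$$M_{t+1}-M_t\ge\frac{G(\mathbf h_{n+t+1})-M_t+\xi_{t+1}}{t+1}.\tag{5}$$

Next, $tM_t\le L_{n+t}(\mathbf h_{n+t+1})-L_n(\mathbf h_{n+t+1})$. The inequality in (2) needs only that each winner lies in $J$. Summing it gives
$$G(\mathbf h_{n+t+1})\ge M_t-N_t(\mathbf h_{n+t+1})/t.\tag{6}$$
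Combining (5) and (6),
$$M_{t+1}-M_t\ge\frac{\xi_{t+1}}{t+1}-\frac{N_t(\mathbf h_{n+t+1})}{t(t+1)}.$$

The sum over $t\ge m$ of the first term converges almost surely and has variance at most $1/m$. By (F1), the sum of the absolute values of the second term has expectation at most $C\sqrt V\sum_{t\ge m}t^{-3/2}\le C'\sqrt{V/m}$. So the bounded sequence $M_t$ differs from a nondecreasing sequence by a convergent one, and hence converges. Summing gives (3), and the two bounds in expectation follow. ∎

**Lemma A.3 (Lock-in).** *For all $\varepsilon>0$ and $\ell\ge0$ there is $c>0$ such that, for every $n$ and every $\mathcal F_n$-measurable profile $\mathbf h$ with $L_n(\mathbf h)\ge L_n^*-\ell$,*
$$\Pr\big(G_\infty\ge G(\mathbf h)-\varepsilon\mid\mathcal F_n\big)\ge c.$$

*Proof.* Consider a modified process in which the next $m$ users choose as if $\mathbf h$ were deployed. There, $M_m\ge G(\mathbf h)+(N_m(\mathbf h)-\ell)/m$. By Lemma A.2, the conditional expectation of $(G(\mathbf h)-G_\infty)_+$ is at most $\ell/m+C\sqrt{V/m}$. Choose $m$ to make this at most $\varepsilon/2$. The event then has probability at least $1/2$ in the modified process.

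Given $\mathcal F_n$, the event depends only on $(z_t,w_t)_{t>n}$. The true and modified laws of this sequence differ in $m$ choice probabilities, and each true one is at least $\pi_-$. So we may take $c=\pi_-^m/2$. ∎

### A.2 Proofs

#### A.2.1 Proof of Theorem 3.1

Put $Q_\infty=A^*+G_\infty$. In Steps 1 and 2 we use (5) and (6) with $n=0$ and $m=1$.

**Step 1: the quality converges.** By (6) and the uniform law of large numbers, $\liminf G(\mathbf h_t)\ge G_\infty$.

Fix rationals $r$ and $\varepsilon>0$. On the event that $G(\mathbf h_{n+1})\ge r+\varepsilon$ infinitely often, Lemma A.3 with $\ell=0$ gives $\Pr(G_\infty\ge r\mid\mathcal F_n)\ge c$ infinitely often. By Lévy's zero–one law, $G_\infty\ge r$ almost surely on that event. Thus $\limsup G(\mathbf h_t)\le G_\infty$, and $Q(\mathbf h_t)\to Q_\infty$. The martingale strong law gives the same limit for the fraction of correctly served users.

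**Step 2: the division of the market converges.** Define
$$B(p,\mathbf h)=\mathbf E_z\sum_ip^i(z)q_{h^i}(z)-A^*,\qquad U_t=\sup_{\mathbf h}\big|L_t(\mathbf h)-L_0(\mathbf h)-tB(\bar p_t,\mathbf h)\big|.$$

We first bound $U_t$, with constants depending on $k$ and $d$. For fixed $\mathbf h$, the expression inside is a martingale with increments bounded by 2. Take a $t^{-1/2}$-net of $\mathcal H$ in $\rho$. By (F3) and Azuma's inequality, the expected maximum over profiles from the net is $O(\sqrt{t\log(2t)})$.

Replacing each $h^i$ by its net point $\tilde h^i$ changes the expression by at most
$$k\sqrt t+\sum_i\sum_{j\le t}|q_{h^i}-q_{\tilde h^i}|(z_j).$$
The expected supremum of this is $O(\sqrt t)$, by (F1) for the VC class of symmetric differences. Hence $\mathbf EU_t=O(\sqrt{t\log(2t)})$, and $\sum_tU_t/t^2<\infty$ almost surely. Since $|U_{t+1}-U_t|\le2$, this also forces $U_t/t\to0$.

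Let $\sigma_t=G(\mathbf h_{t+1})-B(\bar p_t,\mathbf h_{t+1})$. Since $L_t(\mathbf h_{t+1})-L_0(\mathbf h_{t+1})\ge tM_t$, we have $\sigma_t\le G(\mathbf h_{t+1})-M_t+U_t/t$. By (5),
$$\frac{\sigma_t}{t+1}\le M_{t+1}-M_t-\frac{\xi_{t+1}}{t+1}+\frac{U_t}{t^2}.$$
So the partial sums of $\sigma_t/(t+1)$ are almost surely bounded above.

Let $\Omega_t$ be the set of $z$ on which some but not all members of $\mathbf h_{t+1}$ are correct. With $|\cdot|$ the $\ell^1$ norm on $\mathbb R^k$, put
$$\beta_t=\mathbf E_z\big[\mathbf 1_{\Omega_t}|p_{t+1}-\bar p_t|\big],\qquad\gamma_t=\mathbf E_z\big[\mathbf 1_{\Omega_t^c}|p_{t+1}-\bar p_t|\big].$$
Fix $z$, and let $S$ be the set of correct predictors under $\mathbf h_{t+1}$. If $z\notin\Omega_t$, then $S$ is empty or equals $[k]$, so all probability vectors give it the same mass. If $z\in\Omega_t$, then among weight vectors in $\{1,e^\alpha\}^k$ the share of $S$ is uniquely maximized by placing $e^\alpha$ exactly on $S$. There are finitely many cases, so for some $\kappa'=\kappa'(k,\alpha)>0$,
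$$\sum_{i\in S}\big(p^i_{t+1}(z)-p_j^i(z)\big)\ge\kappa'\,|p_{t+1}(z)-p_j(z)|\qquad\text{for all }j.$$
Average over $j\le t$, integrate, and use $G(\mathbf h_{t+1})=B(p_{t+1},\mathbf h_{t+1})$. This gives $\sigma_t\ge\kappa'\beta_t$, so $\sum\beta_t/(t+1)<\infty$.

Let $\mu=(1/k,\dots,1/k)$ and $v_t=\mathbf E_z|\bar p_t-\mu|$. We have $\bar p_{t+1}=\bar p_t+(p_{t+1}-\bar p_t)/(t+1)$, and $p_{t+1}=\mu$ outside $\Omega_t$. Therefore
$$v_{t+1}\le v_t+\frac{\beta_t-\gamma_t}{t+1}.$$
Since $v_t\ge0$, also $\sum\gamma_t/(t+1)<\infty$. The sequence $\bar p_t$ thus has finite length in $L^1$ and converges to some $p_\infty$.

It follows that $L_t(\mathbf h)/t\to B(p_\infty,\mathbf h)$ uniformly in $\mathbf h$, and so
$$G_\infty=\sup_{\mathbf h}B(p_\infty,\mathbf h)=\lim_tB(p_\infty,\mathbf h_t).\tag{7}$$
As $B$ separates over predictors, each predictor is asymptotically optimal for its weighted population.

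**Step 3: almost surely, $G_\infty=0$ implies $p_\infty=\mu$.** Fix $\varepsilon>0$ and define
$$\bar\Delta_n=\frac1n\sum_{t=n+1}^{2n}\Delta(\mathbf h_t),\qquad\mathcal E_n=\{G_\infty=0,\ \bar\Delta_n>\varepsilon\}.$$
Fix $t_0$ and condition on $\mathcal F_{t_0}$. Let $\Lambda$ be a constant chosen below. Take $n\ge\max\{2t_0,\Lambda^2,(ks+t_0)^2\}$ and put $\eta=\Lambda/\sqrt n$.

Define a tilted law $\widetilde\Pr$ as follows. Independently for each user $t\in(t_0,n]$, with probability $\eta$, replace $J_t$ by a uniformly random singleton. For these users $g_{\mathbf h}$ has mean $G(\mathbf h)-\eta\Delta(\mathbf h)$, simultaneously for all $\mathbf h$. For $n\le t<2n$, (2) gives
$$0\le L_t^*\le ks+t_0+(t-t_0)G(\mathbf h_{t+1})-(n-t_0)\,\eta\,\Delta(\mathbf h_{t+1})+R_t.$$
Here $R_t$ is the uniform deviation in (F1) for users $t_0+1,\dots,t$ under the tilted law, so $\widetilde{\mathbf E}R_t\le C\sqrt{Vn}$. Dividing by $t-t_0\in[n/2,2n]$ yields
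$$G(\mathbf h_{t+1})\ge\frac\eta4\,\Delta(\mathbf h_{t+1})-\frac{2(\sqrt n+R_t)}n.$$

Users after round $n$ have their original law, so (4) applies with $m=n$. Averaging the last display over $t$ gives
$$G_\infty\ge\frac\eta4\,\bar\Delta_n-Z,\qquad Z\ge0,\qquad\widetilde{\mathbf E}Z\le\frac{C_0}{\sqrt n},$$
where $C_0$ depends only on $V$. Choose $\Lambda=8C_0/\varepsilon$. On $\mathcal E_n$ we then have $Z>2C_0/\sqrt n$, so $\widetilde\Pr(\mathcal E_n)\le1/2$.

The likelihood ratio of one tilted user is $1-\eta+\eta\mathbf 1\{|J|=1\}/(k\pi_-)$, whose second moment is at most $1+\eta^2/\pi_-$. The full likelihood ratio therefore has second moment at most $e^{\Lambda^2/\pi_-}$. By Cauchy–Schwarz,
$$\Pr(\mathcal E_n^c\mid\mathcal F_{t_0})\ge c:=\tfrac14e^{-\Lambda^2/\pi_-}.$$
This constant depends on neither $t_0$ nor $n$.

The event $\mathcal E=\{G_\infty=0,\ \liminf\bar\Delta_n>\varepsilon\}$ is contained in $\liminf\mathcal E_n$. Fatou's lemma gives $\Pr(\mathcal E\mid\mathcal F_{t_0})\le1-c$ for every $t_0$, and Lévy's zero–one law gives $\Pr(\mathcal E)=0$. Since $\varepsilon$ was arbitrary, $\liminf\bar\Delta_n=0$ almost surely on $\{G_\infty=0\}$.

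Finally, $p_t=\mu$ wherever the predictors are all correct or all wrong. So (1) gives
$$\mathbf E_z|2\bar p_{2n}-\bar p_n-\mu|\le\frac2n\sum_{t=n+1}^{2n}u(\mathbf h_t)\le\frac{2\bar\Delta_n}\kappa.$$
The left side converges to $\mathbf E_z|p_\infty-\mu|$, which must therefore vanish.

**Step 4: the two outcomes.** If $p_\infty=\mu$, then $B(p_\infty,\mathbf h)=\bar A(\mathbf h)-A^*$. By (7), $G_\infty=0$ and $\bar A(\mathbf h_t)\to A^*$. Step 1 then gives $\Delta(\mathbf h_t)\to0$, so $u(\mathbf h_t)\to0$ by (1). This is consensus.

Otherwise $G_\infty>0$ by Step 3, and $u(\mathbf h_t)\ge\Delta(\mathbf h_t)\ge G(\mathbf h_t)\to G_\infty$. This is specialization. Since $u(\mathbf h)\le\sum_i\rho(h^i,h^*)$, in every late round some predictor is at distance at least $G_\infty/(2k)$ from $h^*$. This gives the last assertion. ∎

#### A.2.2 Proof of Theorem 3.2

For each predictor $i$, define
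$$\psi_h^i(\omega)=\mathbf 1\{i\in J,\ q_h>q_*\}-\mathbf 1\{J=\{i\},\ q_h<q_*\}.$$
Its mean is $\pi_-(\Gamma_kb(h)-a(h))$. We claim that
$$g_{\mathbf h}\le\sum_i\psi^i_{h^i},\quad\text{with equality if at most one }h^i\text{ differs from }h^*.\tag{8}$$
If $q_*=0$, the left side indicates that $J$ has a correct member, while the right side counts such members. If $q_*=1$, the left side is $-1$ when all members of $J$ are wrong, while the right side is $-1$ only when $J$ is a wrong singleton. In both cases the two sides agree when only one predictor differs from $h^*$.

**Part (i).** If $\Gamma_k\le\lambda$, then (8) gives $G(\mathbf h)\le0$ for every profile. So $G_\infty=0$, and Theorem 3.1 gives consensus.

Suppose $\Gamma_k<\lambda$. Since $a(h)\ge b(h)$ and $a(h)+b(h)=\rho(h,h^*)$,
$$\mathbf E\psi_h^i\le-c\,\rho(h,h^*),\qquad c=\tfrac12\pi_-(1-\Gamma_k/\lambda)>0.$$
Also $\mathbf E|\psi^i_h|\le\rho(h,h^*)$, and $\mathbf 1\{w_j=i\}(q_h-q_*)(z_j)\le\psi_h^i(\omega_j)$.

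The classifier $h=h^i_{t+1}$ does at least as well as $h^*$ on predictor $i$'s data. Write $\rho=\rho(h,h^*)$. By (F2) and Borel–Cantelli, almost surely for all large $t$,
$$-s\le\sum_{j\le t}\psi_h^i(\omega_j)\le-ct\rho+C\big(\sqrt{t\rho\,d\log t}+d\log t\big).$$
Thus $A^*-A(h)\le\rho=O(\log t/t)$.

**Part (ii).** If $\Gamma_k>\lambda$, some $h$ has $\Gamma_kb(h)>a(h)$. By (8), the profile $\mathbf h=(h,h^*,\dots,h^*)$ has $G(\mathbf h)>0$. Every profile satisfies $L_0(\mathbf h)\ge L_0^*-ks$. Apply Lemma A.3 with $n=0$, $\ell=ks$ and $\varepsilon=G(\mathbf h)/2$. ∎

#### A.2.3 Proof of Theorem 3.3

Constants here may depend on $\mathcal H,\mathcal D,k,\alpha$, but not on $s$. Put
$$r=s^{-1/4},\qquad m=\lceil s^{1/2}\rceil,\qquad m'=\lceil s^{0.7}\rceil.$$
Let $\mathcal E$ be the event that (F2) holds for $\{q_h-q_*\}$ on each seed, and for $\{|q_h-q_*|\}$ and $\{g_{\mathbf h}\}$ on the first $t$ users for every $t\ge m$. Then $\Pr(\mathcal E)\to1$. Steps 1 and 2 take place on $\mathcal E$, with $s$ large.

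**Step 1: the predictors stay within $r$ of $h^*$ through round $m'$.** Let $h$ be deployed in one of these rounds, and put $\rho=\rho(h,h^*)$. Its lead over $h^*$ on its owner's data is nonnegative. Bounding the seed's contribution by (R1) and (F2), and the users' contribution by $\sum_{j\le m'}|q_h-q_*|(z_j)$, we get
$$0\le-cs\rho^2+C\big(\sqrt{s\rho\log s}+m'\rho+\log s\big).$$
Uniformly over $\rho\ge r$, each positive term is $o(s\rho^2)$. Hence $\rho<r$.

**Step 2: the first $m$ users gain.** For $t\le m$, both $h_t^i$ and $h_1^i$ are within $r$ of $h^*$. So their correctness differs on at most $C(mr+\log s)\le s^{0.3}$ of the first $m$ users. Since $h_t^i$ does at least as well as $h_1^i$ on the current data, it is within $s^{0.3}$ mistakes of optimal on the seed.

By (R2), outside an event of probability $\varepsilon/2$, we have $u(\mathbf h_t)\ge\rho(h_t^1,h_t^2)\ge c_1s^{-1/3}$ for all $t\le m$. By (1) and (R1),
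$$G(\mathbf h_t)=\Delta(\mathbf h_t)+\bar A(\mathbf h_t)-A^*\ge\kappa c_1s^{-1/3}-Cs^{-1/2}\qquad(t\le m).$$

**Step 3: the gain persists.** Lemma A.2 with $n=0$ gives
$$G_\infty\ge\frac1m\sum_{t\le m}G(\mathbf h_t)+\sum_{t\ge1}\frac{\xi_t}{\max(t,m)}-\sum_{t\ge m}\frac{N_t(\mathbf h_{t+1})}{t(t+1)}.$$

In the martingale sum, replace $\xi_t$ by zero whenever $t\le m'$ and some $h_t^i$ is farther than $r$ from $h^*$. This change is predictable and has no effect on $\mathcal E$. The resulting sum has variance at most $2kr/m+1/m'$, so it is $O_P(s^{-0.35})$.

In the last sum, the terms with $t<m'$ have $\mathbf E_\omega|g_{\mathbf h_{t+1}}|\le kr$ on $\mathcal E$. By (F2) they total
$$O\big(\sqrt{r\log s/m}+\log s/m\big)=O\big(s^{-3/8}\sqrt{\log s}\big).$$
By (F1), the terms with $t\ge m'$ total $O_P(s^{-0.35})$.

All these errors are $o_P(s^{-1/3})$. So for large $s$, with probability at least $1-\varepsilon$, we have $G_\infty\ge\frac12\kappa c_1s^{-1/3}$.

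Finally, $G(\mathbf h)\le\sum_i\rho(h^i,h^*)$. By (R1) and Jensen's inequality, $A^*-\bar A(\mathbf h)\ge c\,(G(\mathbf h)_+/k)^2$. Since $G(\mathbf h_t)\to G_\infty$, the second claim follows. ∎

**Lemma A.4.** *Let $x$ be standard Gaussian in $\mathbb R^d$ with $d\ge2$, and let $\Pr(y=1\mid x)=1/(1+e^{-\tau x_1})$ with $\tau>0$. The class of homogeneous halfspaces is regular for this distribution.*

*Proof.* Two halfspaces whose normals form an angle $\gamma$ are at distance $\rho=\gamma/\pi$. Let $R$ be the norm of a planar standard Gaussian. In polar coordinates, the excess error at angle $\gamma$ from $h^*$ is
$$\frac1\pi\int_0^\gamma\mathbf E\tanh\big(\tfrac12\tau R\sin\phi\big)\,d\phi.$$
The integrand is within constant factors of $\sin\phi$, which gives (R1).

Parametrize the normals near $h^*$ as $(1,\theta)$ with $\theta\in\mathbb R^{d-1}$. By (F1) and (R1), the sets $\mathcal H_1,\mathcal H_2$ shrink to $\theta=0$ in probability. ERM here is the maximum score estimator, and we use the following result of Kim and Pollard (1990, Theorem 1.1 and Example 6.4). If $\theta_s$ is any consistent sequence within $o_P(s^{1/3})$ mistakes of the minimum, then $s^{1/3}\theta_s$ converges in law to the unique maximizer of a continuous Gaussian process. The process does not depend on the choice of sequence.

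In our case the process has a quadratic mean, and the variance of an increment is proportional to Euclidean distance. Along any line it is a Brownian motion with smooth drift, so a fixed point is almost surely not a maximizer. The limit law therefore has no atoms (see Cattaneo et al., 2025, for a stronger statement).

For each coordinate, choose two members of $\mathcal H_1$ within $1/s$ of its infimum and its supremum over $\mathcal H_1$. After scaling by $s^{1/3}$, these two coordinate values are ordered up to $o(1)$ and have the same limit law. Their difference thus tends to zero in probability. So $\mathcal H_1$ has diameter $o_P(s^{-1/3})$, and likewise $\mathcal H_2$.

The two scaled sets therefore converge to independent points with an atomless law, and these points are almost surely distinct. Since $\rho$ is comparable to Euclidean distance near $\theta=0$, (R2) follows. ∎

#### A.2.4 Proof of Theorem 3.4

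For (i), regard each seed point of predictor $i$ as a user with $J=\{i\}$. By (2), $L_t(\mathbf h)$ is at most the sum of $g_{\mathbf h}$ over $ks+t$ independent users. For fixed $\mathbf h$, that sum has mean
$$ks\big(\bar A(\mathbf h)-A^*\big)+tG(\mathbf h)\le(ks+t)\,G(\mathbf h).$$
Since $L_t(\mathbf h_{t+1})\ge0$, the claim follows from (F1). Part (ii) is (4). Part (iii) is Lemma A.3 with $n=0$ and $\ell=ks$, applied to a nearly optimal profile. ∎

#### A.2.5 Proof of Theorem 3.5

If $\Gamma_k\le\lambda$, then (8) gives $Q(\mathbf h)\le A^*$ for every profile, so $W_k(T)\le A^*$ for every $T$. Integrating Theorem 3.4(i) and averaging over rounds gives $W_k(T)\ge A^*-C\sqrt{V/T}$ for every $k$. Since $\Gamma_k<e^{2\alpha}$, part (i) follows.

If $e^{2\alpha}>\lambda$, the inequality $\Gamma_k>\lambda$ rearranges to
$$k-1>\frac{e^\alpha(\lambda-1)}{e^{2\alpha}-\lambda},$$
that is, $k\ge k_c$. For $k<k_c$, the two bounds above give $W_k(T)\to A^*$. For $k\ge k_c$, bounded convergence gives $W_k(T)\to\mathbf EQ_\infty$, which exceeds $A^*$ by Theorems 3.1 and 3.2. This proves (ii).

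For (iii), note that during the first $T$ rounds at most $T$ predictors have received any user. So $\mathbf E\bar A(\mathbf h_t)\le A_0+T/k$ for $t\le T$. The function $\varphi$ is concave, increasing and $e^\alpha$-Lipschitz on $[0,1]$. By Jensen's inequality,
$$W_k(T)\le\varphi(A_0)+e^\alpha T/k\le A^*+e^\alpha T/k.$$
Let $\gamma=\lim_TW_{k_c}(T)-A^*>0$. For large $T$ we have $W_{k_c}(T)>A^*+\gamma/2$. This beats every $k<k_c$ and every $k>2e^\alpha T/\gamma$, so the claim holds with $K=2e^\alpha/\gamma$. ∎
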